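\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\bsig}{\boldsymbol\sigma}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\vec}{\mathbf}

\begin{document}

\title{Masked diffusion as a cascade of domain walls: output errors of parallel decoding for slow Markov data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A masked diffusion model that reveals several tokens at once makes errors, and its later steps treat these errors as data. We determine how they compound for Markov data with a long correlation length $\xi$, sampled with the ideal denoiser. The errors are spurious switches, or domain walls. (i) For the Ising chain, the wall density of the output follows from an exact product of hyperbolic cross-ratios. For small steps and $\xi\to\infty$, walls are multiplied by a factor $M$ with $\ln M=[1+o(1)]\theta+o(1)$, where $\theta$ is the asymptotic entropy production per wall. With $N\gg\ln\xi$ steps in random order, the least $\ln M$ over all schedules is asymptotically $\ln^2\xi/2N$, and the geodesic schedule attains it. (ii) For any fixed irreducible rate matrix on $V$ tokens, in the same limit with $\theta$ finite, the bigram table of the output is a matrix exponential. The factor $M$ ranges from $e^\theta$, when every transition has a reverse, to $e^{V\theta/2}$, for a one-way cycle. For sequences of length proportional to $\xi$, the relative entropy between data and output then tends to half the entropy production. (iii) For long Ising sequences, no rule that selects positions from the tokens already revealed reaches a wall density below $3^{1-N}/2$. Random order attains this bound at fixed $N$ as $\xi\to\infty$.
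\end{abstract}

\maketitle

Masked diffusion models (MDMs)~\cite{Austin,Sahoo,Ou} write a text by filling in blanks. Starting from $L$ masks, they call a network, the denoiser, which returns the distribution of each missing token given the visible ones. They then reveal a group of tokens drawn from these distributions. After $N$ calls the text is complete. The members of a group are drawn without knowledge of each other, so even a perfect denoiser produces combinations that are rare in the data.

A wrong token is never withdrawn. Later steps complete the text around it, and can go wrong again in doing so. The usual measure of the damage is the \emph{path error} $B$, the entropy production of generation relative to reversed masking. But $B$ is an average over histories of the data, in which no earlier mistake has occurred. How many errors does the output contain when $B$ is given, and does minimising $B$ minimise their number?

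The path error itself is well understood. It is fixed by an information profile of the data, and for many steps its minimisers are geodesics~\cite{LZ,CCL,Wainwright,SZ}. Baule~\cite{Baule} mapped the generation of Markov data onto random sequential adsorption, obtained the metric in closed form, and derived a master equation for the output. He solved this equation analytically for the exact sampler and numerically for the parallel one. He observed that the geodesic also lowers the generative perplexity of the Ising chain. Step counts for $n$-gram and hidden Markov data are bounded in~\cite{Feng}. Bisection samples a Markov chain exactly in logarithmically many steps~\cite{Bansal,Wen}, and relative-entropy lower bounds for binary chains are known for deterministic adaptive rules~\cite{Wen} and for a fixed random order~\cite{Sheriff}. Once the order is averaged out, the output error can be far below $B$~\cite{Li}. These results leave open how errors act on each other during generation.

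Here we answer this question for slowly switching Markov chains and the ideal denoiser. A true wall can be split into three by two sites revealed in the wrong order, and each of the three can be split again on a finer scale. For the Ising chain we sum this cascade exactly (Sec.~\ref{sec:exact}). At large $\xi$ and for small steps, the entropy production per wall turns out to be the \emph{logarithm} of the factor by which walls multiply. We prove that, for $N\gg\ln\xi$, no schedule asymptotically beats the geodesic on this factor (Sec.~\ref{sec:opt}). For general rate matrices, with small steps and finite entropy production per wall, we obtain the limiting bigram table and the output relative entropy (Sec.~\ref{sec:general}). Section~\ref{sec:few} treats the Ising chain with few steps and adaptive choices of positions.

\section{Parallel sampling of slow Markov data}\label{sec:setting}

\paragraph*{Data.}
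Fix an irreducible rate matrix $R$ on $V\ge2$ tokens, with stationary distribution $\pi$. The data $p_{\rm data}$ are the stationary Markov chain with transition matrix $T=e^{R/\xi}$, so that $\xi$ is proportional to the correlation length. A \emph{wall} is a bond between two different tokens. An \emph{edge} is a pair $a\ne c$ with $R_{ac}>0$. We write $j_{ac}=\pi_aR_{ac}$ for $a\ne c$, and $j=\sum_{a\ne c}j_{ac}$. The wall density of the data is $\rho\sim j/\xi$. The Ising chain has spins $s=\pm1$ and $R_{+-}=R_{-+}=\frac12$, so that $\rho=f\equiv(1-e^{-1/\xi})/2$.

\paragraph*{Sampler.}
A schedule is a sequence $0=p_0<\dots<p_N=1$, with $\Delta p_n=p_{n+1}-p_n$. Site $i$ is revealed in step $\sigma_i$. The $\sigma_i$ are independent, with $\P(\sigma_i=n)=\Delta p_n$. Let $U_n=\{i:\sigma_i=n\}$ and $S_n=\{i:\sigma_i<n\}$.

A \emph{gap} is the interval between two consecutive sites of $S_n$, its \emph{ends}. Its \emph{span} $D$ is the distance between them. If the ends carry $a$ and $c$, a site of $U_n$ at distance $k$ from the left end receives the token $v$ with probability
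\begin{equation}\label{eq:m}
m_k(v)=\frac{(T^k)_{av}(T^{D-k})_{vc}}{(T^D)_{ac}} .
\end{equation}
A missing end is placed at infinite distance. The parallel sampler draws these tokens independently, and the exact sampler draws them from their joint conditional law. With $Q$ and $P$ the respective laws of the history $(\vec x,\bsig)$,
\begin{equation}
B=\langle\Sigma\rangle,\qquad \Sigma=\ln\frac{P(\vec x,\bsig)}{Q(\vec x,\bsig)} .
\end{equation}
Brackets without a subscript refer to $P$. The order $\bsig$ has the same law under $P$ and $Q$.

Unless $L$ is specified, we take $L\to\infty$ first. The sites of step $0$ cut the sequence into conditionally independent pieces, so quantities per token converge to those of the sampler on $\mathbb Z$. Let $\mathcal P_{ac}$ be the frequency of the bigram $(a,c)$ in the output, and define
\begin{equation}
\rho_Q=\sum_{a\ne c}\mathcal P_{ac},\qquad M=\rho_Q/\rho .
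\end{equation}
The excess log-perplexity is $\Delta\CE/L=\sum_{a,c}(\pi_aT_{ac}-\mathcal P_{ac})\ln T_{ac}$. For the Ising chain it equals $f(M-1)\ln[(1-f)/f]$, so minimising the perplexity means minimising $M$.

\paragraph*{Slow schedules.}
We measure the steps by
\begin{equation}
u_n=\frac{\Delta p_n}{p_n+1/\xi},\qquad \eta=\max_nu_n,\qquad \theta=\frac12\sum_nu_n^2 .
\end{equation}
A family of schedules is \emph{slow} if $\eta\to0$ as $\xi\to\infty$. For such a family we set $K=\min(\eta^{-1/3},\ln\xi)\to\infty$. A step is \emph{late} if $p_n\ge K/\xi$, and it is in the \emph{bulk} if also $p_n\le1/K$.

Since $\ln(1+u_n)$ is the increment of $\ln(1+\xi p_n)$, the steps outside the bulk contribute $O(\eta\ln K)=o(1)$ to $\theta$. Appendix~\ref{app:metric} shows that
\begin{equation}\label{eq:B}
\frac{B}{L\rho}=[1+o(1)]\,\theta+O(\eta\ln K).
\end{equation}
Thus $\theta$ is the entropy production per wall, whatever $R$ is. The same appendix shows that the geodesic schedule of~\cite{LZ,Baule} is slow when $N/\ln\xi\to\infty$, with
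\begin{equation}\label{eq:geo}
\theta\sim\frac{\ln^2\xi}{2N},\qquad \eta\ln K=o(\theta).
\end{equation}
Below, $C$ denotes a constant independent of $\xi$ and of the schedule, and $\asymp$ denotes equality up to such constants.

\section{Exact solution for the Ising chain}\label{sec:exact}

\subsection{The gaps around a bond}

We follow the gaps that contain one bond, $(0,1)$, as one follows a tagged fragment in fragmentation theory~\cite{Bertoin}. Let $\Gamma_n$ be the gap of $S_n$ containing this bond and $d_n$ its span, so that $d_N=1$. Going from $\Gamma_{n+1}$ back to $\Gamma_n$ moves the ends outwards by $l_n\ge0$ and $r_n\ge0$:
\begin{equation}
d_n=l_n+d_{n+1}+r_n,\qquad l_0=r_0=\infty .
\end{equation}
Let $\nu_n^-$ and $\nu_n^+$ count the sites of $U_n$ in $\Gamma_n$ to the left and to the right of the bond.

Scan the sites to the right of the bond. The first site of $S_{n+1}$ belongs to $U_n$ with probability $\delta_n=\Delta p_n/p_{n+1}$. If it does, the next site of $S_{n+1}$ lies at a geometric distance with parameter $p_{n+1}$, and the argument repeats. If it does not, we have reached the end of $\Gamma_n$, about which we know only that it is in $S_n$. Therefore
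\begin{equation}\label{eq:nu}
\P(\nu_n^\pm=k)=\delta_n^k(1-\delta_n),
\end{equation}
and $r_n$ is a sum of $\nu_n^+$ independent geometric spacings. \emph{These variables are independent for different steps and for the two sides.} In particular, $r_n=0$ with probability $1-\delta_n$, and otherwise $r_n$ is geometric with parameter $p_n$. The same holds for $l_n$. Finally, $\P(d_n=d)=d\,p_n^2(1-p_n)^{d-1}$ for $n\ge1$.

\subsection{Product formula}

Write $\sh k=\sinh(k/\xi)$ and $\ch k=\cosh(k/\xi)$. For the Ising chain, Eq.~\eqref{eq:m} gives a mean spin that is linear in the end spins:
\begin{equation}\label{eq:lin}
\bar s_k=\frac{ae^{-k/\xi}+ce^{-(D-k)/\xi}}{1+ac\,e^{-D/\xi}}=\frac{a\sh(D-k)+c\sh k}{\sh D}.
\end{equation}
Fix $\bsig$, and let $\mathcal C_n$ be the mean product of the end spins of $\Gamma_n$ under the parallel sampler. Abbreviate $(l,d,r,D)=(l_n,d_{n+1},r_n,d_n)$. Given $a$ and $c$, the ends of $\Gamma_{n+1}$ are independent with means $\bar s_l$ and $\bar s_{l+d}$. This includes the cases $l=0$ and $r=0$. Hence, for $n\ge1$,
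\begin{equation}\label{eq:rec}
\mathcal C_{n+1}\sh^2D=\sh(d+r)\sh r+\sh l\sh(l+d)+\mathcal C_n\big[\sh(l+d)\sh(d+r)+\sh l\sh r\big].
\end{equation}

The same equation holds with $\mathcal C_n$ replaced by $\ch D$ and $\mathcal C_{n+1}$ by $\ch d$. To see this, use $e^{\pm k/\xi}\sh D=\sh(D-k)+e^{\pm D/\xi}\sh k$. Multiply the identities at $k=l$ and $k=l+d$ with opposite signs, and average over the two choices of sign.

We subtract the two equations and use $\sh(l+d)\sh(d+r)=\sh d\sh D+\sh l\sh r$. This gives
\begin{equation}\label{eq:y}
\frac{\ch d_{n+1}-\mathcal C_{n+1}}{\sh d_{n+1}}=(1+2y_n)\,\frac{\ch d_n-\mathcal C_n}{\sh d_n},
\qquad y_n=\frac{\sh l_n\,\sh r_n}{\sh d_{n+1}\,\sh d_n}.
\end{equation}
The spins of step $0$ are independent, so $\mathcal C_1=0$. The initial value is thus $\coth(d_1/\xi)=1+2y_0$, where $y_0=1/(e^{2d_1/\xi}-1)$ is the limit of $y_n$ for $l,r\to\infty$. We conclude that, for every $\xi$, $N$ and schedule,
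\begin{equation}\label{eq:product}
\boxed{\;\langle s_0s_1|\bsig\rangle_Q=\cosh\frac1\xi-\Pi\sinh\frac1\xi,\qquad \Pi=\prod_{n=0}^{N-1}(1+2y_n).\;}
\end{equation}
Averaging over $\bsig$,
\begin{equation}\label{eq:M}
M-1=\frac{1-f}{1-2f}\,\big(\langle\Pi\rangle-1\big).
\end{equation}

The quantity $y_n$ is a hyperbolic cross-ratio of the four ends. It increases with $l_n$ and $r_n$, decreases with $d_{n+1}$, and vanishes unless both ends of $\Gamma_{n+1}$ are new. We call such a step a \emph{straddle}. For $d_n\ll\xi$ the cross-ratio reduces to
\begin{equation}
Y_n=\frac{l_nr_n}{d_{n+1}d_n},
\end{equation}
which does not depend on the scale. Each straddle therefore multiplies the wall density by a factor of order one, however short the gap in which it occurs.

\section{Wall multiplication and optimal schedules}\label{sec:opt}

The factors of $\Pi$ are dependent through the spans. Their dependence has a sign, and Appendix~\ref{app:upper} shows that, for every schedule and every $A\ge0$,
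\begin{equation}\label{eq:upper}
\Big\langle\prod_n(1+Ay_n)\Big\rangle\le\prod_n\big(1+A\langle y_n\rangle\big).
\end{equation}
It also shows that $\langle y_n\rangle\le Cu_n^2$ for all steps, and that $\langle y_n\rangle\le[\frac14+o(1)]u_n^2$ uniformly in the bulk of a slow family.

A matching lower bound holds for arbitrary schedules (Appendix~\ref{app:lower}). For each $\gamma\in(0,\frac12)$ there are constants $c_\gamma>0$ and $K_\gamma>1$ such that, for $\xi>K_\gamma^2$,
\begin{equation}\label{eq:lower}
\ln\langle\Pi\rangle\ge\sum_n\min\Big\{\big(\tfrac12-\gamma\big)\tau_n^2,\;c_\gamma\tau_n\Big\}.
\end{equation}
Here $\tau_n$ is the length of $[\ln p_n,\ln p_{n+1}]\cap[\ln(K_\gamma/\xi),-\ln K_\gamma]$.

\paragraph*{The exponential law.}
By Eq.~\eqref{eq:M}, $\ln\langle\Pi\rangle\le\ln M\le[1+O(f)]\ln\langle\Pi\rangle$. For a slow family, $\max_n\tau_n\to0$, and $\tau_n\sim u_n$ in the bulk. Equations~\eqref{eq:upper} and~\eqref{eq:lower}, with $\gamma$ arbitrarily small, thus give for the Ising chain
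\begin{equation}\label{eq:law}
\boxed{\;\ln M=[1+o(1)]\,\theta+O(\eta\ln K).\;}
\end{equation}
No bound on $\theta$ is needed. Comparison with Eq.~\eqref{eq:B} shows that each nat of entropy production per wall multiplies the number of walls by $e$.

\paragraph*{The optimum over all schedules.}
Now take any schedule. The $\tau_n$ add up to $\ell=\ln(\xi/K_\gamma^2)$. Let $x$ be their sum over the steps in which the linear term of Eq.~\eqref{eq:lower} is the smaller one, and put $N'=\max(N,\ell/c_\gamma)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:all}
\ln M\ge\big(\tfrac12-\gamma\big)\frac{(\ell-x)^2}{N'}+c_\gamma x\ge\big(\tfrac12-\gamma\big)\frac{\ell^2}{N'} .
\end{equation}
Together with Eqs.~\eqref{eq:geo} and~\eqref{eq:law}, this proves that, as $\xi\to\infty$ with $N/\ln\xi\to\infty$,
\begin{equation}\label{eq:opt}
\boxed{\;\min_{\rm schedules}\ln M\sim\frac{\ln^2\xi}{2N},\;}
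\end{equation}
and that the geodesic attains the minimum to this order. This accounts for the observation in~\cite{Baule} that the geodesic improves the perplexity.

It also follows that the least number of steps keeping $M$ below a fixed $M_0>1$ is asymptotically $\ln^2\xi/(2\ln M_0)$. If $N\le\kappa\ln\xi$, Eq.~\eqref{eq:all} shows that every schedule has $M\ge\xi^{c(\kappa)}$ for large $\xi$, with $c(\kappa)>0$.

\section{General Markov data}\label{sec:general}

In this section $R$ is arbitrary, the family of schedules is slow, and $\theta$ converges to a finite limit, also denoted by $\theta$. An example is the geodesic with $N\sim\ln^2\xi/(2\theta)$ and $\theta>0$.

\subsection{Isolated collisions}\label{sec:coll}

Call step $n$ a \emph{collision} if $\nu_n^-+\nu_n^+\ge2$. Appendix~\ref{app:poisson} proves the following for the late steps.
\begin{enumerate}
\item[(a)] With probability tending to one, all collisions are in the bulk, involve exactly two sites, and occur at values of $p_n$ that differ by factors of at least $K$.
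\item[(b)] The numbers of collisions with $(\nu^-,\nu^+)=(2,0)$, $(1,1)$ and $(0,2)$ converge to independent Poisson variables of mean $2\theta$.
\item[(c)] The bond and the two sites cut $\Gamma_n$ into four pieces. Their lengths, multiplied by $p_n$, converge to unit exponentials $E_1,\dots,E_4$. These are independent of each other and between collisions.
\end{enumerate}
In a straddle, $(l,d,r)/D$ therefore has the limiting density $6d/D$ on the simplex. The limit $Y$ of $Y_n$ has mean
\begin{equation}\label{eq:quarter}
\langle Y\rangle=6\int_{l+r\le1}lr\,dl\,dr=\tfrac14 .
\end{equation}
The relative position $z=E_2/(E_2+E_3)$ of the bond in $\Gamma_{n+1}$ is uniform and independent of $Y$.

\subsection{Bigram table}

A straddle in a gap with ends $(a,c)$ can produce the sequence $a,c,a,c$. The middle gap must then be filled with a path from $c$ back to $a$. We describe it by a matrix $\mathsf A$ indexed by the edges. Choose a shortest directed path from $c$ to $a$ with probability proportional to the product of its rates, and let $\mathsf A_{(a,c),e}$ be the probability that it uses the edge $e$.

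Regard $\vec j=(j_{ac})$ and $\mathcal P$ as row vectors on the edges. Then, as shown in Appendix~\ref{app:bigram},
\begin{equation}\label{eq:table}
\boxed{\;\xi\,\mathcal P\to\vec j\,\exp\Big[\frac\theta2(1+\mathsf A)\Big],\;}
\end{equation}
while $\xi\mathcal P_{ac}\to0$ if $a\ne c$ is not an edge. The row sums of $\mathsf A$ are the lengths of the return paths, which lie between $1$ and $V-1$. Since $-\ln T_{ac}\sim\ln\xi$ on edges, is $O(\ln\xi)$ for the other unequal pairs, and is $O(1/\xi)$ for $a=c$, we obtain
\begin{equation}\label{eq:range}
e^\theta\le\lim M\le e^{V\theta/2},\qquad \frac{\Delta\CE}{L}=\rho\,[M-1+o(1)]\ln\xi .
\end{equation}

\subsection{Output error and path error}

The path error is used as an upper bound on the relative entropy $\mathcal D=\langle\ln[p_{\rm data}(\vec x)/Q_{\rm out}(\vec x)]\rangle$, where $Q_{\rm out}$ is the law of the generated text. For fixed $L$ and $\xi$ the bound is loose. With the uniform schedule, two sites share a step with probability $O(1/N)$, so $\mathcal D=O(N^{-2})$, whereas $B$ is of order $1/N$.

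In the present limit the two are comparable. If $L/\xi\to t\in(0,\infty)$, then
\begin{equation}\label{eq:half}
\boxed{\;B\to jt\,\theta,\qquad \mathcal D\to\tfrac12\,jt\,\theta .\;}
\end{equation}
Here $jt$ is the mean number of walls in the data, and the factor $\frac12$ is the same for every $R$.

The proof is in Appendix~\ref{app:half}. Given a sequence with $w$ well separated walls, $\Sigma$ converges to a compound Poisson variable with mean $w\theta$ and with $\langle e^{-\Sigma}\rangle=e^{-w\theta/2}$. The latter average falls short of one, as in absolutely irreversible processes~\cite{Murashita}. It corresponds to each wall escaping division with probability $e^{-\theta/2}$.

\section{Few steps and adaptive rules}\label{sec:few}

We return to the Ising chain and drop the random order. Let $U_n$ be chosen by any rule, possibly random, that sees only the positions and tokens revealed before step $n$. The tokens are still drawn from Eq.~\eqref{eq:m}. If all sites are revealed after $N$ steps, then for all $L$ and $\xi$
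\begin{equation}\label{eq:three}
\boxed{\;\langle\text{number of walls}\rangle_Q\ge\frac{L-1}{2}\,3^{1-N}-\frac32\,\xi .\;}
\end{equation}

To prove this, give each bond the weight $(1-ac)/2$, where $a$ and $c$ are the end spins of its gap and a missing end counts as $0$. Let $\Psi_n$ be the total weight before step $n$. Then $\langle\Psi_1\rangle_Q=(L-1)/2$, and $\Psi_N$ is the number of walls.

Consider a gap with opposite ends, cut at $0=k_0<\dots<k_m=D$. By Eq.~\eqref{eq:lin}, $\pm\bar s_k=\sh(D/2-k)/\sh(D/2)$. This has the sign of $\zeta_k=1-2k/D$ and no larger modulus. Hence
\begin{equation}
\bar s_k\bar s_{k'}\le\max(0,\zeta_k\zeta_{k'})\le\tfrac13\big(\zeta_k^2+\zeta_k\zeta_{k'}+\zeta_{k'}^2\big),
\end{equation}
and the last expression is the average of $\zeta^2$ over $[k,k']$. The mean new weight of the gap is therefore
\begin{equation}
\sum_i(k_{i+1}-k_i)\frac{1-\bar s_{k_i}\bar s_{k_{i+1}}}2\ge\frac D2-\frac12\int_0^D\zeta_k^2\,dk=\frac D3 .
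\end{equation}

A gap with equal ends has no weight to lose, and a gap without ends keeps its mean weight. A gap with one end loses on average $\frac12\sum_i(k_{i+1}-k_i)e^{-(k_i+k_{i+1})/\xi}\le\xi/2$, and there are at most two such gaps. Thus $\langle\Psi_{n+1}\rangle_Q\ge\langle\Psi_n\rangle_Q/3-\xi$, which gives Eq.~\eqref{eq:three}.

\paragraph*{Random order attains the bound.}
Fix $N$ and take $p_n=\xi^{n/N-1}$ for $n\ge1$. As $\xi\to\infty$, we have $d_1/\xi\to0$ and $d_{n+1}/d_n\to0$ in probability. The ratios $l_n/d_n$, $1\le n<N$, converge to independent uniform variables $z_n$. By Eq.~\eqref{eq:product}, the probability of a wall given $\bsig$ is
\begin{equation}
\frac12\prod_{n=1}^{N-1}\Big(\frac{d_{n+1}}{d_n}+\frac{2l_nr_n}{d_n^2}\Big)+o(1),
\end{equation}
which converges in law to $\frac12\prod_n2z_n(1-z_n)$. Bounded convergence gives $\rho_Q\to3^{1-N}/2$. In this limit no adaptive rule of the above kind improves on random order.

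\section{Examples}

\paragraph*{Ising chain.}
Along the geodesic the path error follows its $1/N$ law once $N\gg\ln\xi$. The perplexity needs more steps. By Eqs.~\eqref{eq:B},~\eqref{eq:geo} and~\eqref{eq:law}, the ratio $\Delta\CE/(B\ln\xi)$ tends to $1$ for $N\gg\ln^2\xi$. It tends to $(e^\theta-1)/\theta$ for $N\sim\ln^2\xi/(2\theta)$, and it diverges for $\ln\xi\ll N\ll\ln^2\xi$.

\paragraph*{Two-way transitions.}
If every edge has a reverse, $\mathsf A$ exchanges $(a,c)$ and $(c,a)$. Equation~\eqref{eq:table} becomes
\begin{equation}
\xi(\mathcal P_{ac}+\mathcal P_{ca})\to e^\theta(j_{ac}+j_{ca}),\qquad \xi(\mathcal P_{ac}-\mathcal P_{ca})\to j_{ac}-j_{ca}.
\end{equation}
Parallel decoding conserves every current and multiplies the traffic on every edge by $e^\theta$. Detailed balance is not required.

\paragraph*{One-way cycle.}
For the edges $1\to2\to\dots\to V\to1$, each return path has length $V-1$, so $M\to e^{V\theta/2}$. The entropy production per wall is still $\theta$. To reach the same $M$, the geodesic needs $V/2$ times as many steps as for two-way data.

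\paragraph*{Bisection.}
Reveal every $2^{N-1}$-th site of the Ising chain, and then the midpoints of all gaps. Only the first step makes an error, and $\rho_Q\to2^{-N}$ as $\xi\to\infty$. For fixed $N\ge2$ this is worse than the random order of Sec.~\ref{sec:few}, which errs in every step. For $N\ge3$ that random order even has $B/L=O(\xi^{2/N-1})\to0$, by Eqs.~\eqref{eq:sandwich} and~\eqref{eq:G}. A vanishing path error per token is thus compatible with a finite density of spurious walls.

\section{Conclusion}

For slow Markov data the errors of parallel decoding form a multiplicative cascade, and for small steps the entropy production per wall sets its duration. On the Ising chain this makes the geodesic asymptotically optimal for the wall density when $N\gg\ln\xi$, and fixes the cost of random order at $\ln^2\xi/(2\ln M_0)$ steps. For general chains the rate of the cascade depends on how long the way back from a transition is. The leading path error per wall does not register this length.

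Three questions remain open. We have not determined the optimal exponent of $M$ for $N$ proportional to $\ln\xi$. For general $R$ our results require slow schedules and finite $\theta$. Finally, Eq.~\eqref{eq:three} does not cover samplers that first draw candidate tokens and then keep the most probable ones~\cite{Chang}.

\appendix

\section{Derivation of Eqs.~(\ref{eq:B}) and (\ref{eq:geo})}\label{app:metric}

\paragraph*{Step 1: the metric.}
Let $I(m)$ be the mutual information of two data tokens at distance $m$. The exact path error of~\cite{Baule} reads, for $L\to\infty$,
\begin{equation}\label{eq:Bexact}
\frac BL=\sum_n\Delta p_n^2\sum_{d\ge1}(1-p_{n+1})^{d-1}\big\langle\bar I(l,d,r)\big\rangle .
\end{equation}
Here $l$ and $r$ are independent and geometric with parameter $p_n$, and
\[
\bar I(l,d,r)=I(d)-I(d+l)-I(d+r)+I(d+l+r)\ge0
\]
is a conditional mutual information. For finite $L$, the right-hand side times $L$ bounds the contribution of the gaps with two ends.

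Put $I_2(m)=\bar I(1,m-1,1)\ge0$, the second difference of $I$. Then $\bar I(l,d,r)=\sum_{x=0}^{l-1}\sum_{x'=0}^{r-1}I_2(d+1+x+x')$. Since $\P(l>x)=(1-p_n)^x$, we get
\begin{equation}\label{eq:sandwich}
\sum_n\Delta p_n^2G(p_{n+1})\le\frac BL\le\sum_n\Delta p_n^2G(p_n),\qquad
G(p)=\sum_{m\ge2}\binom m2I_2(m)(1-p)^{m-2}.
\end{equation}
This $G$ is the metric of~\cite{Baule}, written in another form.

\paragraph*{Step 2: large $\xi$.}
We have $I(m)=\mathcal I(m/\xi)$. With $F=e^{sR}$,
\[
\mathcal I''(s)=\sum_{a,c}\pi_a\Big[\frac{(F'_{ac})^2}{F_{ac}}+F''_{ac}\ln\frac{F_{ac}}{\pi_c}\Big].
\]
This is $j/s+O(\ln(1/s))$ as $s\to0$, and it decays exponentially as $s\to\infty$. Hence $I_2(m)\le Ce^{-m/C\xi}/(\xi m)$ for all $m\ge2$. Moreover $I_2(m)\asymp1/(\xi m)$ for $m\le\xi/C$, and $I_2(m)\sim j/(\xi m)$ for $1\ll m\ll\xi$. Summing, for large $\xi$,
\begin{equation}\label{eq:G}
G(p)\asymp\frac1{\xi(p+1/\xi)^2}\quad(0\le p\le1),\qquad G(p)\sim\frac j{2\xi p^2}\quad(1/\xi\ll p\ll1).
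\end{equation}
Equations~\eqref{eq:sandwich} and~\eqref{eq:G} give Eq.~\eqref{eq:B}.

\paragraph*{Step 3: the geodesic.}
The geodesic divides $\Lambda=\int_0^1\sqrt G\,dp\sim\sqrt{j/2\xi}\,\ln\xi$ into $N$ equal parts. For a metric $p^{-2}$ this gives a geometric schedule, as noted in~\cite{SZ}. By Eq.~\eqref{eq:G}, if $N/\ln\xi\to\infty$, then $u_n\asymp\ln\xi/N$ for all $n$, and $u_n\sim\ln\xi/N$ in the bulk. Only $O(N\ln K/\ln\xi)=o(N)$ steps lie outside the bulk. Equation~\eqref{eq:geo} follows.

\section{Derivation of the upper bound, Eq.~(\ref{eq:upper})}\label{app:upper}

\paragraph*{Step 1: earlier steps favour short gaps.}
For $n\ge1$ let $h_n(D)=\langle\prod_{m<n}(1+Ay_m)\,|\,d_n=D\rangle$. The increments of the steps $m<n$ are independent of those of the steps $m\ge n$, and each $y_m$ decreases with $d_{m+1}$. Thus $h_n$ is non-increasing, and
\begin{equation}\label{eq:h}
\langle h_{n+1}(d_{n+1})\rangle=\big\langle h_n(d_n)\,\big[1+A\langle y_n|d_n\rangle\big]\big\rangle .
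\end{equation}

\paragraph*{Step 2: the next step favours long gaps.}
Let $q_n=\Delta p_n/(1-p_n)$. Given $d_n=D$, a triple $(l,d,r)$ with $l,r\ge1$ and sum $D$ has probability $(d/D)q_n^2(1-q_n)^{d-1}$. Hence
\[
\langle y_n|d_n=D\rangle=\sum_{1\le d<D}q_n^2(1-q_n)^{d-1}\frac d{\sh d}\,F_d(D-d),
\]
where
\[
F_d(s)=\frac{\sum_{l=0}^s\sh l\,\sh(s-l)}{(s+d)\sh(s+d)}
=\frac12\cdot\frac s{s+d}\cdot\frac{\sh s}{\sh(s+d)}\Big[\mathcal L(s/\xi)-\frac{\mathcal L(1/\xi)}s\Big]
\]
and $\mathcal L(x)=\coth x-1/x$ is the Langevin function. For $s\ge1$ every factor is non-negative and increasing in $s$. So $\langle y_n|d_n=D\rangle$ is non-decreasing in $D$.

Oppositely monotone functions of $d_n$ have non-positive covariance, by Chebyshev's inequality. The right-hand side of Eq.~\eqref{eq:h} is therefore at most $\langle h_n(d_n)\rangle(1+A\langle y_n\rangle)$. Induction gives Eq.~\eqref{eq:upper}.

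\paragraph*{Step 3: the mean cross-ratio.}
The function $\ln(\sinh x/x)$ is non-negative, convex and zero at $x=0$. It is thus superadditive, which gives $y_n\le Y_n$. Using $\sum_{l+d+r=D}lr=\binom{D+1}4$ and $1-p_{n+1}\le1-p_n$,
\[
\langle y_n\rangle\le\Delta p_n^2\,p_n^2\sum_{D\ge3}(1-p_n)^{D-3}\frac1D\binom{D+1}4=\frac{\Delta p_n^2}{4p_n^2}\Big(1+\frac{p_n}3\Big).
\]
Letting $l_n,r_n\to\infty$ instead gives
\[
\langle y_n\rangle\le\Delta p_n^2\sum_{d\ge1}\frac d{e^{2d/\xi}-1}\le\frac{\pi^2}{24}\,\xi^2\Delta p_n^2 .
\]
These two bounds imply the estimates stated after Eq.~\eqref{eq:upper}.

\section{Derivation of the lower bound, Eq.~(\ref{eq:lower})}\label{app:lower}

We choose a large cutoff $y_*$, then a small $\delta_*\le1/(4y_*)$ and a large $K_\gamma\ge6$. A step is \emph{short} if $\delta_n\le\delta_*$, and \emph{long} otherwise. Step $0$ is long.

\paragraph*{Step 1: change of measure.}
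Generate the increments in the order $n=N-1,\dots,0$. In a short step, given the current span $d$, reweight the law of $(l_n,r_n)$ by $[1+2\min(y_n,y_*)]/Z_n(d)$, where $Z_n(d)$ normalises. Leave the long steps unchanged. Mark the new process by a tilde. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ln\langle\Pi\rangle\ge\sum_{\rm short}\big\langle\ln Z_n(\tilde d_{n+1})\big\rangle+\sum_{\rm long}\big\langle\ln(1+2\tilde y_n)\big\rangle .
\end{equation}
All terms are non-negative, so we need only consider steps with $\tau_n>0$.

\paragraph*{Step 2: the spans barely change.}
The reweighted law is a mixture. With probability $1/Z_n$ we keep the original increments. Otherwise we replace them by a draw from the remainder, whose unnormalised density relative to the original law is at most $2y_*$ and vanishes unless $l_nr_n>0$.

Thus $\tilde d_{n+1}\le d_{n+1}+e_n$, where $e_n$ is the sum of the replacements in the steps $m>n$. Since $\delta_m/p_m=1/p_m-1/p_{m+1}$,
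\begin{equation}\label{eq:extra}
\langle e_n\rangle\le\sum_{\substack{m>n\\ \rm short}}2y_*\delta_m^2\,\frac2{p_m}\le\frac{4y_*\delta_*}{p_{n+1}} .
\end{equation}

\paragraph*{Step 3: short steps.}
We have $Z_n(d)=1+2\delta_n^2\langle\min(y,y_*)\rangle$. Here $y$ is the cross-ratio at span $d$, with $l,r$ independent and geometric with parameter $p_n$. So $Z_n$ is non-increasing in $d$.

Let $\delta_*\to0$ and $K_\gamma\to\infty$ at fixed $y_*$. Uniformly over short steps with $\tau_n>0$, we then have $p_n\to0$, $\xi p_n\to\infty$ and $p_{n+1}/p_n\to1$. By Eq.~\eqref{eq:extra}, $p_n(l,\,d_{n+1}+e_n,\,r)$ converges in law to $(E_1,E_2+E_3,E_4)$. The corresponding term of Eq.~\eqref{eq:jensen} is hence at least $\delta_n^2[2\langle\min(Y,y_*)\rangle-o(1)]$.

Also $\delta_n\ge(1-\delta_*)\tau_n$. By Eq.~\eqref{eq:quarter}, the constants can be fixed so that this term is at least $(\frac12-\gamma)\tau_n^2$.

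\paragraph*{Step 4: long steps.}
By Eq.~\eqref{eq:extra}, $\langle\tilde d_{n+1}\rangle\le3/p_{n+1}$. With probability at least $\frac12$ we thus have $\tilde d_{n+1}\le6/p_{n+1}\le\xi$. Independently, with probability at least $\delta_*^2/4$, both $l_n$ and $r_n$ are at least $s=1/[2\max(p_n,1/\xi)]\le\xi/2$.

On these two events, monotonicity of the cross-ratio gives $\tilde y_n\ge x^2/[C(1+2x)]$, where $x=sp_{n+1}/6\ge e^{\tau_n}/12$. Hence $\ln(1+2\tilde y_n)\ge\tau_n/C$ on these events. The term of Eq.~\eqref{eq:jensen} is at least $c_\gamma\tau_n$, with $c_\gamma=\delta_*^2/(8C)$. This proves Eq.~\eqref{eq:lower}.

\section{Statistics of collisions}\label{app:poisson}

\paragraph*{Step 1: counting.}
Collisions in different steps are independent, and $\delta_n\le2u_n$ in late steps. By Eq.~\eqref{eq:nu}, each of the three types has probability $\delta_n^2(1-\delta_n)^2$. A collision of three or more sites has probability $O(\delta_n^3)$. The sum of $\delta_n^2$ over the bulk tends to $2\theta$, which gives (b).

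The three events excluded in (a) have probabilities $O(\eta\ln K)$, $O(\eta\theta)$ and $O(\theta\eta\ln K)$, respectively. All three tend to zero.

\paragraph*{Step 2: shapes.}
Condition on the steps and types of the late collisions, with (a) satisfied and their number bounded. In a collision at step $n$, two of the four pieces are fresh geometric spacings with parameter $p_{n+1}$. The other two are the distances from the bond to the ends of $\Gamma_{n+1}$. They are sums of increments of the steps $m>n$.

The steps with $p_m>\sqrt Kp_n$ contribute $O(1/(\sqrt Kp_n))$ to these sums on average, with or without the conditioning. The remaining steps form disjoint ranges for different collisions, so their contributions are independent. Conditioning such a range to contain no collision changes its law by $O(\eta\ln K)$ in total variation. Without conditioning, the two distances are independent and geometric with parameter $p_{n+1}$. This proves (c).

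\paragraph*{Step 3: uniform integrability.}
Fix $A\ge0$. The steps outside the bulk have $\sum\langle y_n\rangle\to0$. By (a)--(c), $\prod_n(1+Ay_n)$ thus converges in law to a product of a Poisson number of independent factors $1+AY$. The limit has mean $e^{A\theta/2}$.

By Eq.~\eqref{eq:upper}, the upper limit of the means is no larger, so the means converge. Non-negative variables that converge in law together with their means are uniformly integrable. Hence $\prod_n(1+Ay_n)$ is uniformly integrable.

\section{Derivation of the bigram table, Eq.~(\ref{eq:table})}\label{app:bigram}

Let $g(a,c)$ be the directed graph distance and $\hat x=\min(x/\xi,1)$. We use three elementary facts:
\begin{equation}\label{eq:T}
(T^x)_{ac}\asymp\hat x^{\,g(a,c)},\qquad
(T^x)_{ac}\sim\frac{\hat x^{\,g}(R^g)_{ac}}{g!}\quad(\hat x\to0),\qquad
\Big|\frac{\partial\ln(T^x)_{ac}}{\partial\ln x}\Big|\le C .
\end{equation}

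Fix $\bsig$, and let $\mu_n(a,c)$ be the law of the end tokens of $\Gamma_n$. Let the ends be at distances $d^-$ from site $0$ and $d^+$ from site $1$, with $D=d^-+1+d^+$. For $b\ne b'$ define
\[
J_n(b,b')=\sum_{a,c}\mu_n(a,c)\,\Phi^{ac}(b,b'),\qquad
\Phi^{ac}(b,b')=\xi\,\frac{(T^{d^-})_{ab}T_{bb'}(T^{d^+})_{b'c}}{(T^D)_{ac}} .
\]
Thus $J_n/\xi$ is the probability of the wall $(b,b')$ at the bond if the sampler is exact from step $n$ on, and $\langle J_N\rangle=\xi\mathcal P$. If at most one end of $\Gamma_{n+1}$ is new, its law is the exact one. So $J_{n+1}=J_n$ unless step $n$ is a straddle. We write $|\cdot|$ for the $\ell^1$ norm.

\paragraph*{Step 1: domination.}
Equation~\eqref{eq:T} and the triangle inequality for $g$ give $|\Phi^{ac}|\le C/\hat D$ and $|\Phi^{aa}|\le C\hat D$. For $a\ne c$ also $|\Phi^{ac}|\ge1/(C\hat D)$. To see this, keep the last edge of a shortest path from $a$ to $c$ if $d^-\ge d^+$, and the first edge otherwise. Hence
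\begin{equation}\label{eq:mu}
\mu_n(a\ne c)\le C\hat D\,|J_n| .
\end{equation}

In a straddle, compare the product law and the joint law of the new end tokens $(v,v')$, given $(a,c)$. Their difference has zero row and column sums. Its norm is therefore at most four times the norm of its part with $v\ne a$ and $v'\ne c$. By Eq.~\eqref{eq:T}, both laws give this part a mass at most $C\hat l\hat r/\hat D^2$, and at most $C\hat l\hat r$ if $a=c$. With Eq.~\eqref{eq:mu},
\[
|J_{n+1}-J_n|\le C\,\frac{\hat l\hat r}{\hat d\hat D}\,\big(1+|J_n|\big).
\]
For $d\le\xi$ the fraction is $\asymp y_n$, because $\sh x\asymp\hat xe^{x/\xi}$. For $d>\xi$ we have $|J_{n+1}|\le C$ directly. Thus $1+|J_N|\le C\prod_n(1+Cy_n)$, which is uniformly integrable by Appendix~\ref{app:poisson}. It remains to find the limit law of $J_N$. From here on, $o(1)$ is meant in probability.

\paragraph*{Step 2: the start.}
Let $n_0$ be the first step with $p_n\ge1/(K\xi)$. Then $\xi p_{n_0}\to0$, so both ends of $\Gamma_{n_0}$ are at distances $\gg\xi$ from the bond. Whatever their tokens, $J_{n_0}=\vec j+o(1)$. The probability of a straddle from step $n_0$ until the late steps begin is at most $\sum\delta_n^2=O(K^2\eta\ln K)\to0$. So only the straddles of Sec.~\ref{sec:coll} matter.

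\paragraph*{Step 3: the ends before a straddle.}
Let $n$ be such a straddle. Let $n'$ be the step following the previous one, or $n'=n_0$ for the first. Then $J_n=J_{n'}$, and $\mu_n$ is obtained from $\mu_{n'}$ by exact sampling in $\Gamma_{n'}$. By (a) and (c), $D=d_n$ is much smaller than $\xi$, and than the distances from the bond to the ends of $\Gamma_{n'}$.

The third fact in Eq.~\eqref{eq:T} then gives, for an edge $(a,c)$,
\[
\mu_n(a,c)=[1+o(1)]\,\frac{(T^D)_{ac}}{\xi T_{ac}}\,J_{n'}(a,c)=[1+o(1)]\,\hat D\,J_n(a,c).
\]
For $g(a,c)\ge2$, the first fact and Eq.~\eqref{eq:mu} give $\mu_n(a,c)\le C\hat D^2(1+|J_{n'}|)/\hat d_{n'}=o(\hat D)$.

\paragraph*{Step 4: the effect of a straddle.}
Suppose the ends form an edge $(a,c)$. Up to $o(1)$, a new site at distance $k$ from the left end receives $c$ with probability $k/D$, and $a$ otherwise. The new ends are thus $(a,c)$ with probability $(l+d)(d+r)/D^2+o(1)$, and $(c,a)$ with probability $lr/D^2+o(1)$. If $a=c$, the new ends differ with probability $O(\hat D^2)$. Hence, for $v\ne v'$,
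\[
\mu_{n+1}(v,v')/\hat d=(1+Y_n)J_n(v,v')+Y_nJ_n(v',v)+o(1),
\]
where $J_n$ is $o(1)$ off the edges, by induction.

Equal new ends contribute $O(\hat d)$ to $J_{n+1}$. For $v\ne v'$ we use $1\ll d\ll\xi$ and the second fact in Eq.~\eqref{eq:T}. Put $g=g(v,v')$, $g_1=g(v,b)$ and $g_2=g(b',v')$. Then $\hat d\,\Phi^{vv'}(b,b')$ is $o(1)$ unless $(b,b')$ is an edge and $g_1+1+g_2=g$. In that case it equals
\[
\frac{g!}{g_1!\,g_2!}\,z^{g_1}(1-z)^{g_2}\;\frac{(R^{g_1})_{vb}R_{bb'}(R^{g_2})_{b'v'}}{(R^g)_{vv'}}+o(1),
\]
where $z=d^-/d$ is the relative position of the bond in $\Gamma_{n+1}$. The first factor is a probability density in $z$. The second is the probability that the weighted shortest path from $v$ to $v'$ uses $(b,b')$.

Let $\mathsf A(z)_{(a,c),(b,b')}$ denote this limit for $(v,v')=(c,a)$, so that $\int_0^1\mathsf A(z)\,dz=\mathsf A$. For $(v,v')=(a,c)$ the limit is the indicator of that edge. We have shown that
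\[
J_{n+1}=J_n\big[1+Y_n(1+\mathsf A(z))\big]+o(1).
\]

\paragraph*{Step 5: averaging.}
By (b) and (c), $J_N$ converges in law to $\vec j$ times a product of independent matrices of this form. Their number is Poisson with mean $2\theta$, and each has mean $1+\frac14(1+\mathsf A)$. The mean of the product is $\exp[\frac\theta2(1+\mathsf A)]$. With Step 1, this proves Eq.~\eqref{eq:table}.

\section{Derivation of the output error, Eq.~(\ref{eq:half})}\label{app:half}

We show that $\limsup B\le jt\theta$, and that $\mathcal D$ and $B-\mathcal D$ each have lower limit at least $jt\theta/2$. Together these statements give Eq.~\eqref{eq:half}. Constants may now depend on $t$.

\paragraph*{Step 1: upper bound on $B$.}
By Appendix~\ref{app:metric}, the gaps with two ends contribute at most $jt\theta+o(1)$.

A gap with one end and $\ell$ masked sites occurs with probability at most $2p_n(1-p_n)^\ell$. Each of its pairs is revealed in step $n$ with probability $q_n^2$. The mutual information of the pair is at most the entropy of one of its sites given the end, and this is at most $C\sqrt{\ell/\xi}$. Summing over $\ell<L$ gives at most
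\[
C\Delta p_n^2\min\big(\xi^2,\;p_n^{-5/2}\xi^{-1/2}\big)\le Cu_n^2(1+\xi p_n)^{-1/2}.
\]
The fully masked sequence contributes at most $\Delta p_n^2(1-p_n)^{L-2}L^2\ln V$, which obeys the same bound. The sum over $n$ is $O(\eta)$.

\paragraph*{Step 2: a likely event.}
Inside a gap the exact sampler is a Markov chain. As in~\cite{Baule}, it follows that $e^{-\Sigma}=\prod\chi$, where the product runs over consecutive sites revealed in the same step and gap. If the two sites carry $v,v'$ and cut the gap $(a,c)$ into lengths $l,d,r$, then
\[
\chi=\frac{(T^{l+d})_{av'}(T^{d+r})_{vc}}{(T^d)_{vv'}(T^D)_{ac}} .
\]
Let $\mathcal G$ be the event, depending only on $\bsig$, that the following hold:
\begin{enumerate}
\item[(i)] No two sites share a step that is not late.
\item[(ii)] At the first late step, all gaps have length at most $\xi/\sqrt K$.
\item[(iii)] The sum of $lr/\xi^2$ over the pairs of the late steps is at most $\sqrt\eta$. Here the distance to a missing end is replaced by $\xi$, and gaps without ends are omitted.
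\end{enumerate}
Condition (i) fails with probability at most $L^2\sum_{p_n<K/\xi}\Delta p_n^2=O(\eta K^2)$. Condition (ii) fails with probability $O(\sqrt Ke^{-\sqrt K/C})$. The sum in (iii) has mean at most $C\sum_{\rm late}\Delta p_n^2/(\xi p_n^3)=O(\eta)$. Hence $\P(\mathcal G)\to1$ under both samplers.

\paragraph*{Step 3: the law of $\Sigma$.}
Fix $\epsilon>0$. Let $\mathcal X_w$ be the set of sequences with $w$ walls, all of them edges, at distances at least $\epsilon\xi$ from each other and from the borders. The following estimates are uniform in $\vec x\in\mathcal X_w$.

On $\mathcal G$, each gap of a late step contains at most one wall, and gaps with one end contain none. The functions $\ln(T^x)_{aa}$, and $\ln[(T^x)_{ac}/\hat x]$ for an edge, are smooth in $x/\xi\in[0,1]$. In a gap without a wall we therefore have $|\ln\chi|\le Clr/\xi^2$, with the convention of (iii). These gaps contribute $O(\sqrt\eta)$ to $\Sigma$.

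In a gap with a wall, the factor is
\[
\chi=\Big(1+\frac{lr}{dD}\Big)e^{O(lr/\xi^2)}\qquad\text{or}\qquad\chi=\Big(1-\frac lD\Big)e^{O(l/\xi)},
\]
according to whether the pair straddles the wall or lies to its left. A pair to the right gives the mirror image of the second expression. Since $D\ll\xi$, the factors of the second kind are at most $1$.

For each wall, consider only the steps in which its gap has span at most $\epsilon\xi/3$. On $\mathcal G$ these include all late steps. Different walls then depend on disjoint parts of $\bsig$, and are independent. By Sec.~\ref{sec:coll}, the law of $\Sigma$ given $\vec x$ converges to that of a variable $\Sigma_w$. It is a sum of independent terms $-\ln\chi$, with a Poisson number of mean $2w\theta$ for each of the three types.

For the two one-sided types, $\chi$ has the law $\mathrm{Beta}(3,1)$, so $\langle\chi\rangle=\frac34$ and $\langle\ln\chi\rangle=-\frac13$. For a straddle, $\chi=(l+d)(d+r)/(dD)$. Here $(l+d)/D$ and $(d+r)/D$ are $\mathrm{Beta}(3,1)$ and $d/D$ is $\mathrm{Beta}(2,2)$. So $\langle\chi\rangle=\frac54$ and $\langle\ln\chi\rangle=-\frac23+\frac56=\frac16$. Hence
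\begin{equation}\label{eq:Sw}
\langle\Sigma_w\rangle=2w\theta\big(\tfrac23-\tfrac16\big)=w\theta,\qquad
\langle e^{-\Sigma_w}\rangle=e^{2w\theta(1/4-1/2)}=e^{-w\theta/2}.
\end{equation}

On $\mathcal G$, the variable $e^{-\Sigma}$ is bounded by a constant times a product of $w$ independent variables. Each of these is dominated by a copy of $\prod_n(1+Cy_n)$. The product is uniformly integrable by Appendix~\ref{app:poisson}, so $\langle e^{-\Sigma}\mathbf 1_{\mathcal G}|\vec x\rangle\to e^{-w\theta/2}$.

\paragraph*{Step 4: lower bound on $\mathcal D$.}
Let $P_w=p_{\rm data}(\mathcal X_w)$ and $P_{\rm rest}=1-\sum_wP_w$. Only $w\le t/\epsilon$ occurs for large $\xi$. Steps 2 and 3 give $Q_{\rm out}(\mathcal X_w)\le P_we^{-w\theta/2}+o(1)$. Coarse-graining cannot increase a relative entropy, so
\[
\mathcal D\ge\frac\theta2\sum_wwP_w+P_{\rm rest}\ln P_{\rm rest}-o(1).
\]
The data are the continuous-time chain with rates $R$, observed on a grid of mesh $1/\xi$. As $\xi\to\infty$ and then $\epsilon\to0$, we thus have $P_{\rm rest}\to0$ and $\sum_wwP_w\to jt$. Hence $\liminf\mathcal D\ge jt\theta/2$.

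\paragraph*{Step 5: lower bound on $B-\mathcal D$.}
Since $Q_{\rm out}(\vec x)/p_{\rm data}(\vec x)=\langle e^{-\Sigma}|\vec x\rangle$, the difference $B-\mathcal D$ is the data average of
\[
\langle\Sigma|\vec x\rangle+\ln\langle e^{-\Sigma}|\vec x\rangle=\min_{\alpha\in\mathbb R}\big\langle\varphi(\Sigma-\alpha)\,\big|\,\vec x\big\rangle,\qquad \varphi(s)=e^{-s}-1+s\ge0 .
\]
This minimum is lower semicontinuous under convergence in law. Indeed, along a subsequence the minimisers either converge, in which case Fatou's lemma applies, or diverge, in which case the minimum diverges too.

By Eq.~\eqref{eq:Sw}, its lower limit on $\mathcal X_w$ is at least $w\theta-w\theta/2$. It is non-negative for all other sequences. Letting $\epsilon\to0$ gives $\liminf(B-\mathcal D)\ge jt\theta/2$, which completes the proof.

\begin{thebibliography}{99}
\bibitem{Austin} J. Austin, D. D. Johnson, J. Ho, D. Tarlow, and R. van den Berg, Structured denoising diffusion models in discrete state-spaces, NeurIPS (2021).
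\bibitem{Sahoo} S. S. Sahoo \emph{et al.}, Simple and effective masked diffusion language models, NeurIPS (2024).
\bibitem{Ou} J. Ou \emph{et al.}, Your absorbing discrete diffusion secretly models the conditional distributions of clean data, ICLR (2025).
\bibitem{LZ} H. Lavenant and G. Zanella, Error bounds and optimal schedules for masked diffusions with factorized approximations, arXiv:2510.25544.
\bibitem{CCL} S. Chen, K. Cong, and J. Li, Optimal inference schedules for masked diffusion models, arXiv:2511.04647.
\bibitem{Wainwright} M. J. Wainwright, The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity, arXiv:2608.13520.
\bibitem{SZ} C. Secchi and G. Zanella, Schedule optimization for tau-leaping in masked discrete diffusion, arXiv:2609.21960.
\bibitem{Baule} A. Baule, Masked diffusion as random sequential adsorption: an exactly solvable model for parallel decoding, arXiv:2611.07845.
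\bibitem{Feng} G. Feng \emph{et al.}, Theoretical benefit and limitation of diffusion language model, arXiv:2502.09622.
\bibitem{Bansal} V. Bansal, C. Cho, S. Kumar, S. Sanghavi, and P. Sarkar, Walk fast but be careful: Understanding parallel sampling in masked diffusion, arXiv:2606.22976.
\bibitem{Wen} C. Wen, W. Liang, J. Lu, and Z. Lin, Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models, arXiv:2608.25505.
\bibitem{Sheriff} F. Sheriff, End-to-end guarantees for masked diffusion models under conditional mixing, arXiv:2610.39444.
\bibitem{Li} D. Li, B. Jin, X. Wei, and H. Wang, Interaction retention and output-likelihood training in parallel sampling, arXiv:2611.28858.
\bibitem{Bertoin} J. Bertoin, \emph{Random Fragmentation and Coagulation Processes} (Cambridge University Press, 2006).
\bibitem{Murashita} Y. Murashita, K. Funo, and M. Ueda, Nonequilibrium equalities in absolutely irreversible processes, Phys. Rev. E \textbf{90}, 042110 (2014).
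\bibitem{Chang} H. Chang, H. Zhang, L. Jiang, C. Liu, and W. T. Freeman, MaskGIT: Masked generative image transformer, CVPR (2022).
\end{thebibliography}

\end{document}
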